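# Sharp Limits for Robust Integer Network Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Sim showed that budgeted cost uncertainty preserves polynomial solvability for 0–1 problems and for fractional minimum cost flows. We determine how much of this survives for integer flows with capacities encoded in binary. Let Γ be the number of costs that may deviate, D the largest deviation and U the largest capacity. Rounding an optimal fractional flow loses at most ΓD. We prove that, unless P = NP, no polynomial time algorithm has additive error (1−ε)ΓD, for any fixed integer Γ ≥ 1 and any ε > 0. This holds on series-parallel networks whose nonzero deviations are within a factor 1+ε of one another. On networks of parallel arcs the threshold is ΓD/2: error (1/2+ε)ΓD is achievable in polynomial time, and error (1/2−ε)ΓD is NP-hard. Finally, under the Strong Exponential Time Hypothesis, no exact algorithm runs in time $U^{1-\delta}$ and no approximation scheme in time $(1/\varepsilon)^{1-\delta}$, up to polynomial factors, for any δ > 0. This holds for parallel arcs and Γ = 1, and the exponent 1 is attained in both cases.

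## 1 Introduction

The budgeted uncertainty model of Bertsimas and Sim [4] owes much of its influence to two algorithms. The first solves a robust 0–1 problem through n+1 nominal problems. The second solves a robust minimum cost flow problem by binary search on a convex function of one threshold θ. Neither covers integer flows. A remark after Theorem 3 of [4] notes that the first argument fails for general integers. The second algorithm introduces capacities $\theta/d_a$, so its flows are fractional even when all data are integral. In the nominal problem, by contrast, integrality comes at no cost.

Goetzmann, Stiller and Telha [7] extended the enumeration of thresholds to bounded integer variables. For totally unimodular systems, their approach gives a pseudopolynomial algorithm and an approximation scheme. Robust integer flows are NP-hard under explicit scenarios (see Špoljarec and Manger [13]). Chassein and Kinscherff [5] give an overview of complexity results for robust integer flows, whose full text we have not been able to consult.

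The closest lower bound that we know is due to Eisenbrand and Rothvoß [6]. Building on Lagarias [11], they proved that one-sided simultaneous Diophantine approximation is hard, and deduced that optimizing over a mixing set is NP-hard. For Γ = 1 the constraints $d_ax_a\le\theta$ have the form of mixing constraints, so we do not claim NP-hardness alone as new.

We address two quantitative questions that, to our knowledge, have remained open:

**(a)** Can a polynomial time algorithm guarantee more than is obtained by rounding the fractional flow of [4]?

**(b)** Can an exact algorithm do substantially better than trying every threshold?

Our answers are as follows.

**(a)** The error ΓD of rounding is optimal unless P = NP. For every fixed Γ, it is NP-hard to tell whether integrality costs at most εΓD or at least (1−ε)ΓD, even on series-parallel networks with almost equal nonzero deviations (Theorem 5).

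**(b)** For parallel arcs, which form the general integer version of the robust sorting problem of [4], rounding can be improved. The optimal constant is 1/2 unless P = NP (Theorems 7 and 8).

**(c)** Under the Strong Exponential Time Hypothesis (SETH), the exponent of U in enumeration cannot be reduced, and neither can the exponent of 1/ε in approximation. This holds for parallel arcs and Γ = 1 (Theorem 9).

The first two lower bounds rest on one statement about Diophantine approximation. The gap in [6] is a ratio between two approximation errors. We need an absolute gap, and show that it is NP-hard to distinguish numbers that some multiplier in a given range makes *all almost integral* from numbers that every multiplier in the range leaves *almost uniformly distributed* modulo one.

**Structure of the paper.** Section 2 sets up the problem and records the upper bounds. Section 3 proves the Diophantine gap. Sections 4 and 5 apply it to series-parallel networks and to parallel arcs. Section 6 treats running times, and Section 7 concludes.

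## 2 Robust Formulation of Integer Network Flows

Consider a directed network with arc set $\mathcal A$, $m=|\mathcal A|$, integer supplies and integer capacities $u_a$. Each arc has a rational cost $c_a\ge0$ and a rational deviation $d_a\ge0$. Let $U=\max_a u_a$ and $D=\max_a d_a$. We assume that D > 0 and that the set X of feasible flows is nonempty. For an integer $1\le\Gamma\le m$, the robust cost of a flow is

$$f(x)=c'x+\max_{S\subseteq\mathcal A,\ |S|\le\Gamma}\ \sum_{a\in S}d_ax_a .$$

Let $Z_F$ be the minimum of f over X, and $Z_I$ its minimum over the integer points of X. An algorithm has *additive error* Δ if it returns an integer flow with $f(x)\le Z_I+\Delta$.

We write $y^+=\max(y,0)$ and $\{y\}=y-\lfloor y\rfloor$, and $\|y\|$ for the distance from y to the nearest integer. As in [4],

$$f(x)=\min_{\theta\ge0}\Big(\Gamma\theta+\sum_a\varphi_a(x_a,\theta)\Big),\qquad \varphi_a(y,\theta)=c_ay+(d_ay-\theta)^+, \tag{1}$$

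and the minimum is attained at the Γth largest of the numbers $d_ax_a$. For fixed θ, let $Z_F(\theta)$ and $Z_I(\theta)$ be the minima of the bracket in (1) over fractional and over integer flows. The function $Z_F(\theta)$ is convex. Its minimum $Z_F$ and a minimizer can be found by linear programming.

The next two theorems are elementary, and use the ideas of [4] and [7]. They supply the benchmarks for our lower bounds.

**Theorem 1**

**(a)** *We have $Z_I=\min_{\theta\ge0}Z_I(\theta)$. Some minimizer has the form $\theta^*=d_ai$ with $i\in\{0,\dots,u_a\}$, and $\Gamma\theta^*\le Z_I$.*

**(b)** *For rational θ ≥ 0, one nominal minimum cost flow problem with at most 3m arcs yields $Z_I(\theta)$ and an integer flow x with $f(x)\le Z_I(\theta)$.*

**(c)** *For all θ, σ ≥ 0,*

$$Z_I(\theta+\sigma)\le Z_I(\theta)+\Gamma\sigma, \tag{2}$$

$$Z_I(\theta+D)\le Z_F(\theta)+\Gamma D. \tag{3}$$

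**Proof:** (a) Apply (1) to the integer flows, and take for $\theta^*$ the Γth largest $d_ax_a$ of an optimal one.

(b) Interpolate $\varphi_a(\cdot,\theta)$ linearly between consecutive integers. The result is convex and has at most three pieces, with integer breakpoints. Replace arc a by one parallel arc for each piece. The resulting nominal problem has an integer optimum.

(c) Inequality (2) holds because $\varphi_a$ is nonincreasing in θ. For (3), let x attain $Z_F(\theta)$. The flows between $\lfloor x\rfloor$ and $\lceil x\rceil$ form an integral polytope, so one of its integer points $\hat x$ satisfies $c'\hat x\le c'x$. For every arc, $(d_a\hat x_a-\theta-D)^+\le(d_ax_a-\theta)^+$. ■

We call the computation in part (b) an *evaluation* at θ.

**Theorem 2**

**(a)** *An integer flow with $f(x)\le Z_F+\Gamma D$ can be found in polynomial time.*

**(b)** *An optimal integer flow can be found with at most mU+1 evaluations.*

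**(c)** *For ε > 0, an integer flow with $f(x)\le(1+\varepsilon)Z_I$ can be found with $O(1/\varepsilon+\log(2DU/d_{\min}))$ evaluations, where $d_{\min}$ is the smallest positive deviation.*

**Proof:** (a) Evaluate at θ+D, where θ minimizes $Z_F(\theta)$, and use (3).

(b) This follows from Theorem 1(a).

(c) Either $\theta^*=0$ or $d_{\min}\le\theta^*\le DU$. Evaluate at 0 and at $d_{\min},2d_{\min},4d_{\min},\dots$ until DU is passed. By (2), the best value V satisfies $Z_I\le V\le Z_I+\Gamma\theta^*\le2Z_I$. Next evaluate at $i\varepsilon V/(2\Gamma)$ for $i=0,\dots,\lceil2/\varepsilon\rceil$. Since $\theta^*\le V/\Gamma$, inequality (2) shows that one of these values is at most $Z_I+\varepsilon V/2\le(1+\varepsilon)Z_I$. ■

## 3 A Gap Theorem for Diophantine Approximation

We use two published results.

**Label Cover** (Arora et al. [3], Raz [12]). An instance consists of a bipartite graph with edge set E and a map $\pi_e:\{1,\dots,K\}\to\{1,\dots,K\}$ for each edge e = (v,w). A labeling of the vertices satisfies e if $\pi_e$ sends the label of v to the label of w. For every γ > 0 there is a K for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than γ|E| edges.

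**The Erdős–Turán inequality** (see [10, Chapter 2]). The *discrepancy* of real numbers $y_1,\dots,y_N$ is the supremum, over intervals $J\subseteq[0,1)$, of the absolute difference between the length of J and the fraction of indices j with $\{y_j\}\in J$. Let $\chi(y)=\exp(2\pi\sqrt{-1}\,y)$. There is an absolute constant $C_0$ such that, for every integer r ≥ 1, the discrepancy is at most

$$C_0\Big(\frac1r+\sum_{h=1}^r\frac1h\Big|\frac1N\sum_{j=1}^N\chi(hy_j)\Big|\Big). \tag{4}$$

The next proof borrows three ideas. Packing many unknowns into one multiplier goes back to Lagarias [11]. The linear equations for Label Cover are those of Arora, Babai, Stern and Sweedyk [2]. Decoding a labeling from a biased random test follows Håstad [8].

**Theorem 3** *Fix an integer H ≥ 2. Given a list of rationals $\beta_1,\dots,\beta_N$, let $F(t)=\frac1N\sum_j\chi(t\beta_j)$. It is NP-hard to distinguish the following cases.*

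**Yes:** *Some $t\in[1,5/4]$ satisfies $\|t\beta_j\|\le1/H$ for all j.*

**No:** *Every real $t\in[1/2,H]$ satisfies $|F(t)|\le1/H$.*

**Proof:** Set

$$Q=4H,\qquad C=\frac{\ln(2H)}{-\ln\cos(\pi/(2Q))},$$

and take a Label Cover instance with $\gamma<1/(2HC^2)$. Note that C is fixed before K. Let $M=4QH(K+1)$.

Introduce a variable $y_0$ and a variable $y_{v,a}$ for each vertex v and label a. Number the latter variables $y_1,\dots,y_n$. For an edge e = (v,w), let $\mathcal L_e$ consist of the following 3K+1 linear forms, where a and b range over the labels:

$$Qy_{v,a},\qquad Qy_{w,b},\qquad \sum_{a:\,\pi_e(a)=b}y_{v,a}-y_{w,b},\qquad \sum_by_{w,b}-y_0. \tag{5}$$

A *test* for e is a linear form

$$\sum_as_ay_{v,a}+\sum_bs'_by_{w,b}+\sum_{\ell\in\mathcal L_e}r_\ell\,\ell(y),\qquad s_a,s'_b\in\{0,1\},\quad r_\ell\in\{0,\dots,M-1\}. \tag{6}$$

Its coefficients are integers, and their absolute values sum to at most $\Lambda=2K+M(3K+1)(Q+K+1)$.

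Let $R=Q\Lambda$, $\alpha_0=1/Q$, and $\alpha_i=R^i$ for $i=1,\dots,n$. The list β contains the value of (6) at y = α, once for each choice of (e,s,s',r). Every edge contributes the same constant number of entries, and each entry has O(n) bits.

*Suppose that a labeling satisfies all edges.* Let $z_1,\dots,z_n$ be its 0–1 incidence vector, let $z_0=1$, and put

$$t=1+\frac1Q\sum_{i=1}^nz_iR^{-i}\in[1,5/4].$$

Since Q divides R, for each $i=0,\dots,n$ we have $t\alpha_i\equiv z_i/Q+\delta_i\pmod 1$, where $0\le\delta_i\le 1/(Q(R-1))\le1/R$. At y = z/Q, every form in (5) is an integer, and the first two sums in (6) total at most 2/Q. Hence $\|t\beta_j\|\le2/Q+\Lambda/R=3/Q\le1/H$ for all j.

*Suppose that $|F(t)|>1/H$ for some $t\in[1/2,H]$.* We construct a labeling that satisfies more than γ|E| edges. Put y = tα. Then F(t) is the average over the edges of numbers $F_e$ with

$$|F_e|=\prod_a|\cos\pi y_{v,a}|\ \prod_b|\cos\pi y_{w,b}|\ \prod_{\ell\in\mathcal L_e}\Big|\frac1M\sum_{r=0}^{M-1}\chi(r\ell(y))\Big|. \tag{7}$$

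Every factor is at most 1. Call e *good* if $|F_e|\ge1/(2H)$. At least a 1/(2H) fraction of the edges are good. For every vertex v define

$$L_v=\{a:\ \|y_{v,a}\|\ge1/(2Q)\}.$$

Let e = (v,w) be good. Each member of $L_v$ or $L_w$ contributes a factor of at most $\cos(\pi/(2Q))$ to (7). Therefore $|L_v|,|L_w|\le C$.

The factor of ℓ in (7) is at most $1/(2M\|\ell(y)\|)$. Thus $\|\ell(y)\|\le\tau$ for all $\ell\in\mathcal L_e$, where τ = H/M and $(K+1)\tau=1/(4Q)$. If $a\notin L_v$, then $Q\|y_{v,a}\|=\|Qy_{v,a}\|\le\tau$, and in particular $\|y_{v,a}\|\le\tau$. The same holds at w.

If $L_w$ were empty, the last form in (5) would give $\|y_0\|\le1/(4Q)$. This is impossible, because $y_0=t/Q\in[1/(2Q),1/4]$. So there is a label $b\in L_w$. If no $a\in L_v$ had $\pi_e(a)=b$, the third form in (5) would give $\|y_{w,b}\|\le1/(4Q)$, contradicting $b\in L_w$. Hence some pair in $L_v\times L_w$ satisfies e.

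Give each vertex an independent, uniformly random label from its list, or an arbitrary label if its list is empty. Each good edge is satisfied with probability at least $1/C^2$. The expected fraction of satisfied edges is at least $1/(2HC^2)>\gamma$. ■

For flows we need a one-sided version with all numbers close to 1.

**Theorem 4** *Fix $\eta\in(0,1/2)$. Given an integer T ≥ 3 and rationals $\omega_1,\dots,\omega_N\in[1-\eta,1+\eta]$, it is NP-hard to distinguish the following cases.*

**Yes:** *Some $\theta\in[2T,3T]$ satisfies $\{\theta\omega_j\}\le\eta$ for all j.*

**No:** *For every real $\theta\in[T,4T]$, the discrepancy of $\theta\omega_1,\dots,\theta\omega_N$ is at most η.*

**Proof:** Choose an integer $H\ge4/\eta$ with $C_0\big(1/\lfloor H/2\rfloor+(1+\ln H)/H\big)\le\eta$. Given a list as in Theorem 3, put

$$T=3+\lceil H\max_j|\beta_j|\rceil,\qquad \omega_j=1+\frac{\beta_j}{2T}.$$

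Then $|\omega_j-1|\le1/(2H)$.

In the Yes case take $\theta=\lfloor2Tt\rfloor+2/H$. This lies in [2T,3T], and $|\theta-2Tt|\le1$. We have

$$\theta\omega_j=\theta+t\beta_j+(\theta-2Tt)\frac{\beta_j}{2T}.$$

Modulo one, this is within 3/(2H) of 2/H. Hence $\{\theta\omega_j\}\le4/H\le\eta$.

In the No case let $\theta\in[T,4T]$ and $t=\theta/(2T)\in[1/2,2]$. For $1\le h\le\lfloor H/2\rfloor$ we have $|\frac1N\sum_j\chi(h\theta\omega_j)|=|F(ht)|\le1/H$. Now apply (4). ■

## 4 Optimality of Rounding

In this section we show that the constant in Theorem 2(a) is the best possible. We place bundles of arcs in series, so that the worst rounding loss among the bundles determines the cost.

**Theorem 5** *Fix an integer Γ ≥ 1 and $\varepsilon\in(0,1/2)$. It is NP-hard to distinguish*

$$Z_I\le Z_F+\varepsilon\Gamma D\qquad\text{from}\qquad Z_I\ge Z_F+(1-\varepsilon)\Gamma D.$$

*This holds for series-parallel networks in which only one arc has nonzero nominal cost, and all nonzero deviations are within a factor 1+ε of one another. Consequently, unless P = NP, no polynomial time algorithm has additive error ρΓD on these networks for a constant ρ < 1.*

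**Proof:** Let k ≥ 3 be an integer constant and W = k+1. Take an instance of Theorem 4 with $\eta=1/k^2$, and let $\omega'_j=1-k(\omega_j-1)$.

*Bundle j* consists of k parallel arcs of deviation $1/\omega_j$ and one more of deviation $1/\omega'_j$. The reciprocals of the deviations in each bundle sum to W. Join the source to the sink by a chain that contains Γ copies of each bundle, all in series. The supply is B = 3TW. The arcs of the chain have cost 0 and capacity B. Add a *bypass* arc from source to sink with cost Γ/W, deviation 0 and capacity 2TW.

A feasible flow sends an amount $v\in[TW,3TW]$ through the chain, and its nominal cost is Γ(B−v)/W. In every bundle some arc has $d_ax_a\ge v/W$. Splitting v in proportion to $1/d_a$ gives equality on all arcs of the chain. Therefore $Z_F=\Gamma B/W$.

An integer flow with $d_ax_a\le\theta$ on all arcs of bundle j carries at most

$$\kappa_j(\theta)=k\lfloor\theta\omega_j\rfloor+\lfloor\theta\omega'_j\rfloor=W\theta-k\{\theta\omega_j\}-\{\theta\omega'_j\} \tag{8}$$

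units through it. Every nonnegative integer amount up to $\min(\kappa_j(\theta),B)$ can be carried in this way.

In the Yes case, (8) gives $\kappa_j(\theta)\ge W\theta-2$ for all j. We can therefore send $v=\lceil W\theta-2\rceil\in[TW,3TW]$ units through the chain with all $d_ax_a\le\theta$. Thus

$$Z_I\le\Gamma\theta+\Gamma(B-v)/W\le Z_F+2\Gamma/W .$$

In the No case, consider any integer flow, with v units in the chain. Put $\theta=v/W+1-4/W$, which lies in [T,4T]. Since the discrepancy is at most η, some j has $\{\theta\omega_j\}\ge1-2\eta$. For this j,

$$\kappa_j(\theta)\le v+W-4-k(1-2\eta)=v-3+2k\eta<v.$$

Each of the Γ copies of bundle j therefore has an arc with $d_ax_a>\theta$. Hence

$$f(x)\ge\Gamma\theta+\Gamma(B-v)/W=Z_F+\Gamma(1-4/W).$$

All nonzero deviations lie in $[k/(k+1),\,k/(k-1)]$, so a sufficiently large k gives the stated gap. Finally, take ε < (1−ρ)/2. Since $Z_F$ is computable in polynomial time, an algorithm with error ρΓD would separate the two cases. ■

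**Remark:** The factor 1+ε cannot be replaced by 1 unless P = NP. If all nonzero deviations equal D, then $\theta^*$ is a multiple of D. At such multiples the breakpoints of $\varphi_a$ are integers, so $Z_I(\theta)=Z_F(\theta)$. By convexity, it suffices to evaluate at the two multiples of D adjacent to a minimizer of $Z_F(\theta)$. An arbitrarily small spread in the deviations thus takes the problem from exact solvability to the worst possible additive error.

## 5 Networks of Parallel Arcs

A *parallel network* has two nodes, a supply B, and arcs that all lead from the source to the sink. With unit capacities this is the robust sorting problem of [4]. In a parallel network the rounding losses of the arcs are averaged, and we show that this halves the threshold.

### 5.1 The Lower Bound

Let $\omega_1,\dots,\omega_N\in[1/2,2]$ be rational, let $\Omega=\sum_j\omega_j$, and assume that $\lambda=\Gamma/\Omega\le1/4$. Let $\theta_0\ge0$ and $\theta_1\ge\theta_0+4$ be integers. The parallel network $\Pi(\omega,\theta_0,\theta_1)$ has supply $B=\lfloor(\theta_1-1)\Omega\rfloor$ and the following arcs:

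- for each j, an arc of cost 0, deviation $d_j=1/\omega_j$ and capacity B;
- a bypass of cost λ, deviation 0 and capacity $B-\lceil(\theta_0+1)\Omega\rceil$.

**Theorem 6** *The network $\Pi(\omega,\theta_0,\theta_1)$ has the following properties.*

**(a)** $Z_F=\lambda B$.

**(b)** *For every $\theta\in[\theta_0+3,\theta_1-1]$, we have $Z_I-Z_F\le\lambda\sum_j\{\theta\omega_j\}$.*

**(c)** *If $Z_I-Z_F<\Gamma$, then some $\theta\in[\theta_0,\theta_1]$ satisfies*

$$Z_I-Z_F\ge\sum_j\min\Big(\lambda\{\theta\omega_j\},\ \frac{1-\{\theta\omega_j\}}4\Big).$$

*If in addition Γ = 1, this θ satisfies $Z_I-Z_F\ge\lambda\sum_j\{\theta\omega_j\}$.*

**Proof:** Nonnegative amounts $x_1,\dots,x_N$ extend to a feasible flow exactly when $v=\sum_jx_j$ lies between $\lceil(\theta_0+1)\Omega\rceil$ and B. Let θ be the Γth largest $d_jx_j$, which exists because $N\ge\Omega/2\ge2\Gamma$. From (1) and Γ = λΩ we obtain

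$$f(x)-\lambda B=\sum_j\Big(\lambda(\theta\omega_j-x_j)^++(d_j-\lambda)(x_j-\theta\omega_j)^+\Big), \tag{9}$$

where $d_j-\lambda\ge1/4\ge\lambda$.

(a) The right side of (9) is nonnegative. It vanishes for $x_j=(\theta_0+2)\omega_j$, which is feasible because Ω ≥ 4.

(b) For the given θ take $x_j=\lfloor\theta\omega_j\rfloor$. Since N ≤ 2Ω, the integer v lies in $[(\theta-2)\Omega,\theta\Omega]$, so the flow is feasible. Its robust cost is at most $\lambda(B-v)+\Gamma\theta=\lambda B+\lambda\sum_j\{\theta\omega_j\}$.

(c) Apply (9) to an optimal integer flow. The right side is at least $\lambda|\theta\Omega-v|=\Gamma|\theta-v/\Omega|$. Hence $|\theta-v/\Omega|<1$, and so $\theta\in[\theta_0,\theta_1]$. If $x_j\le\lfloor\theta\omega_j\rfloor$, term j of (9) is at least $\lambda\{\theta\omega_j\}$. Otherwise it is at least $(1-\{\theta\omega_j\})/4$. When Γ = 1 we have $\theta=\max_jd_jx_j$, and only the first alternative occurs. ■

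**Theorem 7** *Fix an integer Γ ≥ 1 and $\varepsilon\in(0,1/4)$. On parallel networks it is NP-hard to distinguish*

$$Z_I\le Z_F+\varepsilon\Gamma D\qquad\text{from}\qquad Z_I\ge Z_F+(1/2-\varepsilon)\Gamma D.$$

*Consequently, unless P = NP, no polynomial time algorithm has additive error ρΓD on parallel networks for a constant ρ < 1/2.*

**Proof:** Take an instance of Theorem 4 with η < 1/6. Repeat the whole list until $\lambda=\Gamma/\Omega\le\eta/4$, which affects neither case. Form the network Π(ω,T,4T). Both D and λN/Γ lie in $[1/(1+\eta),\,1/(1-\eta)]$.

In the Yes case, Theorem 6(b) gives $Z_I-Z_F\le\lambda N\eta$.

In the No case, either $Z_I-Z_F\ge\Gamma$, or Theorem 6(c) supplies a $\theta\in[T,4T]$. In the latter event put $y_j=\{\theta\omega_j\}$. For each $s\in[0,1]$, the fraction of indices with $y_j\ge s$ is at least 1−s−η. Integrating over s shows that the mean of the $y_j$ is at least 1/2−η. At most 2ηN indices have $y_j>1-\eta$. For all other indices $(1-y_j)/4\ge\lambda$, so the minimum in Theorem 6(c) equals $\lambda y_j$. Therefore

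$$Z_I-Z_F\ge\lambda N(1/2-3\eta).$$

A sufficiently small η gives the stated gap. The last assertion follows as in Theorem 5. ■

### 5.2 A Matching Algorithm

On a parallel network, $Z_F(\theta)$ has O(m) linear pieces. We show that it is enough to search near their endpoints.

Let $k_a(\theta)=\min(u_a,\theta/d_a)$, with $k_a(\theta)=u_a$ if $d_a=0$. For a multiplier λ, the minimizers of $\varphi_a(y,\theta)-\lambda y$ over $y\in[0,u_a]$ form an interval $[\underline x_a(\theta),\overline x_a(\theta)]$, where

$$\underline x_a(\theta)=\begin{cases}0,&\lambda\le c_a,\\ k_a(\theta),&c_a<\lambda\le c_a+d_a,\\ u_a,&\lambda>c_a+d_a,\end{cases}\qquad \overline x_a(\theta)=\begin{cases}0,&\lambda<c_a,\\ k_a(\theta),&c_a\le\lambda<c_a+d_a,\\ u_a,&\lambda\ge c_a+d_a.\end{cases}$$

Let λ range over the numbers $c_a$ and $c_a+d_a$, and define

$$I_\lambda=\Big\{\theta\ge0:\ \sum_a\underline x_a(\theta)\le B\le\sum_a\overline x_a(\theta)\Big\}.$$

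Both sums are continuous, nondecreasing and piecewise linear in θ. So $I_\lambda$ is a closed interval, possibly empty or unbounded, and is computable in polynomial time.

These intervals cover $[0,\infty)$. Indeed, the lower sum is 0 for the smallest λ, the upper sum is $\sum_au_a\ge B$ for the largest, and the upper sum for each λ equals the lower sum for the next. For $\theta\in I_\lambda$, some feasible flow minimizes all the Lagrangian terms simultaneously. Hence

$$Z_F(\theta)=\Gamma\theta+\lambda B+\sum_a\min_{0\le y\le u_a}\big(\varphi_a(y,\theta)-\lambda y\big),\qquad\theta\in I_\lambda. \tag{10}$$

**Algorithm P**

1. Let $\mathcal P$ consist of 0, the numbers $d_au_a$, and the finite endpoints of the nonempty intervals $I_\lambda$. Let $q=\lceil4/\varepsilon\rceil$.
2. Evaluate at every nonnegative $\theta=p+iD/q$, where $p\in\mathcal P$ and i is an integer with $|i|\le3q^2$.
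3. Return the flow of least robust cost among those found.

**Theorem 8** *For every parallel network, every integer $1\le\Gamma\le m$ and every $\varepsilon\in(0,1)$, Algorithm P makes $O(m/\varepsilon^2)$ evaluations and has additive error $(1/2+\varepsilon)\Gamma D$.*

**Proof:** The count follows from $|\mathcal P|\le5m+1$. Call θ ≥ 0 *near* if it is within 3qD of $\mathcal P$. By (2), the returned flow costs at most $Z_I(\theta)+\Gamma D/q$ for every near θ. We may therefore assume that $\theta^*$ is not near.

Then $\theta^*$ lies between consecutive points p < p' of $\mathcal P$, at distance more than 3qD from both. Choose λ with $\theta^*\in I_\lambda$, so that $[p,p']\subseteq I_\lambda$. Let $\mathcal A'=\{a:d_au_a\ge p'\}$. Throughout [p,p'] we have $k_a(\theta)=\theta/d_a$ for $a\in\mathcal A'$, and $k_a(\theta)=u_a$ for the other arcs. By (10), $Z_F(\theta)$ is affine on [p,p'], with slope

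$$\sigma=\Gamma-\sum_{a\in\mathcal A'}\mu_a,\qquad\mu_a=\min\Big(1,\frac{(\lambda-c_a)^+}{d_a}\Big).$$

*Case 1: σ ≤ −Γ/q.* Since $p'-D\ge\theta^*+qD$, inequality (3) gives

$$Z_I(p')\le Z_F(p'-D)+\Gamma D\le Z_F(\theta^*)\le Z_I.$$

The algorithm evaluates at p', so it finds an optimal flow.

*Case 2: σ > −Γ/q.* Then $\sum_{a\in\mathcal A'}\mu_a\le\Gamma(1+1/q)$. Let $J=[p+D,\,p+(q+1)D]$ if σ ≥ 0, and $J=[p'-qD,\,p']$ otherwise. Every θ ∈ J is near, has $\theta-D\in[p,p']$, and satisfies $Z_F(\theta)\le Z_F(\theta^*)\le Z_I$.

Fix θ ∈ J. On [p,p'], each function $\overline x_a$ is either an integer constant or equal to $\theta/d_a$. Hence $\lfloor\overline x_a(\theta)\rfloor\ge\overline x_a(\theta-D)$, and

$$\sum_a\lfloor\underline x_a(\theta)\rfloor\le B\le\sum_a\overline x_a(\theta-D)\le\sum_a\lfloor\overline x_a(\theta)\rfloor .$$

So there is an integer flow x with $\lfloor\underline x_a(\theta)\rfloor\le x_a\le\lfloor\overline x_a(\theta)\rfloor$ for all a.

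The value $x_a$ minimizes its Lagrangian term unless $x_a<\underline x_a(\theta)$. In that event $a\in\mathcal A'$, $c_a<\lambda\le c_a+d_a$ and $x_a=\lfloor\theta/d_a\rfloor$. The term then exceeds its minimum by $(\lambda-c_a)\{\theta/d_a\}=\mu_ad_a\{\theta/d_a\}$. By (10),

$$Z_I(\theta)\le Z_I+D\sum_{a\in\mathcal A'}\mu_a\{\theta/d_a\},\qquad\theta\in J.$$

The interval J has length qD, and $\{\theta/d_a\}$ has period $d_a\le D$. Its mean over J is therefore at most 1/2+1/q. Thus some θ ∈ J satisfies $Z_I(\theta)\le Z_I+\Gamma D(1+1/q)(1/2+1/q)$. Adding the grid error ΓD/q gives a total error of at most $(1/2+4/q)\Gamma D$. ■

## 6 Optimality of Enumeration

The binary search of [4] uses a number of nominal problems that is logarithmic in U, whereas the number in Theorem 2(b) is linear in U. We now give a conditional lower bound with the same exponent, valid for arbitrary algorithms.

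SETH [9] asserts that for every δ > 0 there is a k such that k-SAT on n variables cannot be solved in time $O(2^{(1-\delta)n})$. Abboud et al. [1] used it to prove a lower bound of the same form for Subset Sum. Our reduction starts from the encoding of satisfiability by incongruences, due to Stockmeyer and Meyer [14].

**Theorem 9** *Assume SETH, let δ > 0, and let |I| denote the input length. Even for parallel networks and Γ = 1:*

**(a)** *No algorithm finds an optimal integer flow in time $U^{1-\delta}|I|^{O(1)}$.*

**(b)** *No algorithm, given ε > 0, finds an integer flow with $f(x)\le(1+\varepsilon)Z_I$ in time $(1/\varepsilon)^{1-\delta}|I|^{O(1)}$.*

**Proof:** We may assume δ < 1. Fix k, and take a k-SAT formula with n variables, n large. We may assume that its clauses are distinct, nonempty and not tautologies, and that there is at least one. Polynomial bounds below may depend on k.

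*From clauses to incongruences.* Let $b=\lceil\log_2n\rceil$. Split the variables into $g=\lceil n/b\rceil$ blocks of size at most b. By the prime number theorem, we can assign distinct primes in $[2^b,2^{b+2}]$ to the blocks. Their product P is at most $2^{(b+2)g}=2^{n+o(n)}$.

An integer t assigns values to a block through the lowest bits of its residue modulo that block's prime. By the Chinese remainder theorem, every truth assignment arises from some t. Whether t falsifies a clause depends only on t modulo a product of at most k of the primes, and this product is at most $(8n)^k$.

List the falsifying residues of all clauses. This gives polynomially many pairs $(p_i,r_i)$, $i=1,\dots,h$, with each $p_i\ge2$ dividing P. Let ν(t) be the number of indices i with $t\equiv r_i\pmod{p_i}$. Then ν has period P, and the formula is satisfiable exactly when ν(t) = 0 for some integer t.

*From incongruences to arcs.* Put

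$$\zeta=\frac1{8h\max_ip_i},\qquad w=\frac{4(h+1)}\zeta,\qquad L=\frac{2(P+4)}\zeta .$$

Both w and L are integers. For each i and each sign let

$$\omega_i^\pm=1\pm\frac1{p_i}+\frac{\xi_i^\pm}L,$$

where $\xi_i^\pm\in[0,1)$ is the rational for which $L\omega_i^\pm\equiv(\mp r_i-1/2)/p_i\pmod1$. The list ω consists of these 2h numbers and w copies of 1. All its entries lie in [1/2,2]. Define

$$G(\theta)=\sum_j\{\theta\omega_j\},\qquad G_0=\sum_{i=1}^h(1-1/p_i)\le h.$$

Write $\theta\in[L,L+P+4]$ as θ = L+t+s, with t an integer and 0 ≤ s < 1. If s > ζ/4, then

$$G(\theta)\ge ws>h+1\ge G_0+1. \tag{11}$$

Suppose instead that s ≤ ζ/4. Modulo one,

$$\theta\omega_i^\pm\equiv\frac{\pm(t-r_i)-1/2}{p_i}+\Big(\frac{t\xi_i^\pm}L+s\omega_i^\pm\Big).$$

The term in parentheses lies in [0,ζ]. The first term has fractional part at most $1-1/(2p_i)<1-\zeta$, so the two add without a carry. For the two signs together, the fractional parts of the first term sum to $2-1/p_i$ if $t\equiv r_i\pmod{p_i}$, and to $1-1/p_i$ otherwise. Since 2hζ ≤ 1/4, we obtain

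$$G_0+\nu(t)\le G(\theta)\le G_0+\nu(t)+ws+1/4. \tag{12}$$

*The network.* Take Π(ω,L,L+P+4) with Γ = 1. Since Ω ≥ w, we have λ ≤ 1/4 and $\lambda(G_0+1)\le1$.

If the formula is satisfiable, choose an integer $t\in[3,P+2]$ with ν(t) = 0, and put θ = L+t. Theorem 6(b) and (12) give

$$Z_I\le\lambda(B+G_0+1/4).$$

If it is unsatisfiable, (11) and (12) give $G(\theta)\ge G_0+1$ throughout [L,L+P+4]. Either $Z_I-Z_F\ge1$ or Theorem 6(c) applies, and in both events

$$Z_I\ge\lambda(B+G_0+1).$$

An optimal flow therefore decides satisfiability. So does a (1+ε)-approximate flow for $\varepsilon=1/(2(B+h+1))$, since in the satisfiable case it costs at most $\lambda(B+G_0+3/4)$.

The network is built in polynomial time, and both U = B and 1/ε are at most $Pn^{O(1)}\le2^{n+o(n)}$. Either algorithm would thus solve k-SAT in time $2^{(1-\delta)n+o(n)}$ for every k, contrary to SETH. ■

## 7 Conclusions

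The two polynomial algorithms of Bertsimas and Sim have no common extension to integer flows unless P = NP, and the extent of the failure can be stated exactly. On general networks, rounding the fractional robust flow gives the best constant in an additive guarantee of the form ρΓD. On parallel arcs that constant falls from 1 to 1/2 and no further. Under SETH, plain searches over the threshold have the best possible exponents in U and in 1/ε.

The hard instances use capacities and deviations with many bits. Large capacities are unavoidable by Theorem 2(b). We leave open the complexity of the problem when capacities are encoded in binary but the deviations are polynomially bounded integers.
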